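# Feedback and One Sample of Look-Ahead Remove the High-SNR Shaping Loss of Writing on Dirty Tape

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian channel with noiseless output feedback and additive interference that the encoder learns $l$ samples in advance. The interference is an arbitrary sequence with no power bound, and the terminals share a dither. With causal knowledge of the interference, the high-SNR capacity is known to fall 0.254 bit (1.53 dB) short of the interference-free capacity. We prove that unit-delay feedback and a single sample of look-ahead remove this loss. For $\mathrm{SNR}\ge1$, the remaining gap is within absolute constant factors of $\mathrm{SNR}^{-1/3}$. For i.i.d. Gaussian interference at least as strong as the signal, it is of order $\min\{\mathrm{INR}/\mathrm{SNR}^2,\mathrm{SNR}^{-1/3}\}$. Under arbitrary interference and feedback delay $d$, the gap vanishes at high SNR if and only if $d\le l$. Finally, for $\mathrm{SNR}\ge1$ and every $l\ge1$, the gap is at most $2(1+\mathrm{SNR})^{-l/3}$ nats with unit-delay feedback, and at least a constant divided by $l+1$ without feedback. We do not prove a matching converse with feedback for $l\ge2$.

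**Index Terms:** channel capacity, channels with feedback, dirty paper coding, look-ahead, shaping loss.

## I. Introduction

When the i.i.d. state of a memoryless channel is revealed to the encoder, the capacity depends on how early it is revealed. Shannon [1] solved the causal case, and Gel'fand and Pinsker [2] solved the non-causal case. Feedback adds nothing in either [3]. Between them lies finite look-ahead (LA), where the encoder sees $l$ future states. Weissman and El Gamal [4] bounded the capacity in this case and asked whether feedback can increase it.

Shemuel, Sabag and Permuter [5] treated the window of visible states as the state of a finite-state channel with feedback, and derived an achievable rate for a binary example with $l=1$. Gorle, Ho and Weissman [6] recently proved that this rate is optimal and exceeds the capacity without feedback. They also showed that the gain disappears when the feedback is delayed by one more channel use. In this example, feedback recovers about half of the difference between the causal and non-causal capacities.

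We ask whether feedback can recover all of that difference, and we study the question on the Gaussian channel with additive interference. Costa [7] showed that non-causally known Gaussian interference costs nothing, and Erez, Shamai and Zamir [8] extended this to arbitrary interference. The causal version is called writing on dirty tape [8], [9]. Under arbitrary interference, it loses $\frac12\log_2(2\pi e/12)\approx0.254$ bit at high signal-to-noise ratio (SNR) [8]. This is the shaping loss of a scalar quantizer. The lattice strategies of [8] reduce it by vector quantization, but remove it only as the dimension, and hence the LA, tends to infinity.

We show that with feedback, one sample of LA removes the loss at high SNR, however strong the interference is. Our main theorem determines the order of the remaining gap for $\mathrm{SNR}\ge1$. Under arbitrary interference it is $\mathrm{SNR}^{-1/3}$.

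The mechanism is as follows. The encoder adds to its current input a faint copy of the next interference sample. The channel blurs this copy with Gaussian noise, and feedback tells the encoder the result. The encoder then steers the next output to the blurred copy rather than to a lattice point. Its input is therefore nearly Gaussian rather than uniform.

Since the interference is unbounded, the copy must be reduced modulo some period. A long period costs power, while a short one causes frequent ambiguity at the wrap-around points. The cube root is the balance between these costs. The converse shows that every code, linear or not, faces the same balance.

The inner code in our scheme is a Schalkwijk–Kailath code [10] with interference pre-cancellation. Such codes were given for non-causal knowledge by Liu and Elia [11] and by Merhav and Weissman [3]; we truncate the pre-cancellation to the visible window. The dithered modulo reduction is taken from [8]. Modulo arithmetic was also combined with Schalkwijk–Kailath coding in [12], to cope with noisy feedback. Our converse starts from the reduction in [5] to inputs that depend on the state only through its current value. The rest of it is a local argument that shows that low loss forces the encoder's map to be monotone over long stretches.

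Section II defines the setting, and Section III states the results. Sections IV and V prove achievability and the converses, respectively. Section VI concludes, and two technical lemmas are proved in the appendices.

## II. The Communication Setup and Preliminaries

### A. Notation

Random variables are uppercase, and $X^n=(X_1,\dots,X_n)$. Logarithms are natural. We write $\varphi_v$ for the density of $\mathcal N(0,v)$, and $\varphi=\varphi_1$. The symbols $c,c_1,c_2,\dots$ denote positive absolute constants, and $c$ may change from one occurrence to the next.

### B. The Setting

The channel is
$$Y_i=X_i+S_i+Z_i,\qquad i=1,\dots,n,$$
where the noise $Z_i$ is i.i.d. $\mathcal N(0,N)$. The message $M$ is uniform on $\lceil e^{nR}\rceil$ values, and the terminals share common randomness $\Omega$. The message, the common randomness, the interference and the noise are mutually independent.

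With LA $l\ge0$ and feedback delay $d\ge1$, the encoder consists of measurable maps
$$X_i=f_i(M,\Omega,S^{i+l},Y^{i-d}),\qquad \sum_{i=1}^n\mathbb EX_i^2\le nP .$$
The value $d=\infty$ means that there is no feedback. The decoder estimates $M$ from $(\Omega,Y^n)$. We consider two interference models.

1. *Gaussian interference* ($0<Q<\infty$): the $S_i$ are i.i.d. $\mathcal N(0,Q)$.
2. *Arbitrary interference* (written $Q=\infty$): the power constraint must hold for every sequence $s^{n+l}\in\mathbb R^{n+l}$, and the error probability must vanish uniformly over all such sequences.

Let $C_{l,d}(Q)$ be the supremum of achievable rates. We write $\mathrm{SNR}=P/N$, $\mathrm{INR}=Q/N$, and
$$A=1+\frac PN,\qquad C=\frac12\log A,\qquad \Delta_{l,d}(Q)=C-C_{l,d}(Q).$$
Thus $\Delta_{l,d}(Q)$ is the gap to Costa's capacity. A code for arbitrary interference also works for Gaussian interference, so
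$$\Delta_{l,d}(Q)\le\Delta_{l,d}(\infty).\tag{1}$$

### C. Two Elementary Facts

We use the standard bound $\int(\sqrt p-\sqrt q)^2\le D(p\|q)$ for densities $p,q$. We also use that, for $G\sim\mathcal N(0,1)$ and all real $\alpha,\gamma$,
$$\Pr\Big\{|G|\le1,\ |\alpha+\gamma G|\ge\tfrac12(|\alpha|+|\gamma|)\Big\}\ge0.14 .\tag{2}$$
Indeed, the event holds throughout one of the intervals $[\frac12,1]$ and $[-1,-\frac12]$.

## III. Main Results

The first theorem determines the gap, up to absolute constants, for one sample of LA and unit-delay feedback.

**Theorem 1 (Cube-Root Law).** *There is an absolute constant $c>0$ such that, whenever $N\le P\le Q\le\infty$,*
$$c\,\min\Big\{\frac{QN}{P^2},\Big(\frac NP\Big)^{1/3}\Big\}\ \le\ \Delta_{1,1}(Q)\ \le\ 9\min\Big\{\frac{QN}{P^2},\Big(\frac NP\Big)^{1/3}\Big\}.$$
*In particular, under arbitrary interference and for $\mathrm{SNR}\ge1$, the gap is of order $\mathrm{SNR}^{-1/3}$.*

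Up to constants, the gap grows linearly with the interference power until $Q/P$ reaches $\mathrm{SNR}^{2/3}$, and then stops growing. The upper bound is proved in Section IV-C and the lower bound in Section V-C.

The next theorem shows that further LA reduces the gap at least geometrically.

**Theorem 2 (Longer Look-Ahead).** *Let $1\le d\le l$ and $j=\lfloor l/d\rfloor$. If $(2j+1)A^{-j/3}\le3.6$, then*
$$\Delta_{l,d}(\infty)\le2A^{-j/3}.$$
*The condition holds for every $j\ge1$ if $P\ge N$, and for all sufficiently large $j$ at any fixed SNR.*

The proof is given in Section IV-B. In contrast, a loss remains at every SNR if the feedback is absent or arrives too late.

**Theorem 3 (Late or Absent Feedback).** *There is an absolute constant $c>0$ such that, for all $P,N>0$, $0<Q\le\infty$ and $0\le l<d\le\infty$,*
$$\Delta_{l,d}(Q)\ge\frac{c}{l+1}\Big(\frac{P}{P+N}\cdot\frac{Q}{P+Q+N}\Big)^2,$$
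*where the last fraction is read as $1$ if $Q=\infty$.*

The proof is given in Section V-D. We do not claim that the dependence on $l$ in this bound is optimal.

**Corollary 1.** *Fix $l$ and $d$. Under arbitrary interference, $\Delta_{l,d}(\infty)\to0$ as $\mathrm{SNR}\to\infty$ if and only if $d\le l$.*

**Corollary 2.** *Unit-delay feedback strictly increases the capacity, that is, $C_{l,1}(Q)>C_{l,\infty}(Q)$, in each of the following cases:*

1. *for every $l\ge1$, provided that $P\le Q\le\infty$ and the SNR exceeds an absolute constant;*
2. *for all sufficiently large $l$, given any fixed $P,N>0$ and $0<Q\le\infty$.*

Both corollaries follow by comparing Theorems 2 and 3 and using (1). In the first case of Corollary 2, the bound of Theorem 3 is at least $c/(36(l+1))$. This exceeds $2A^{-l/3}$ for all $l\ge1$ once $A$ is large enough. Table I summarizes the results for arbitrary interference.

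**Table I.** Gap to Costa's capacity under arbitrary interference as $\mathrm{SNR}\to\infty$.

| Look-ahead | Feedback | Gap |
|---|---|---|
| $l=0$ | none | $0.254$ bit [8] |
| finite $l$ | none, or delay $d>l$ | at least $c/(l+1)$ |
| $l=1$ | unit delay | $\Theta(\mathrm{SNR}^{-1/3})$ |
| $l\ge2$ | unit delay | $O(\mathrm{SNR}^{-l/3})$ |
| non-causal | none | $0$ [8] |

## IV. Proof of Achievability

We first construct a linear code for interference of finite variance. We then apply it to the residues of an arbitrary interference sequence.

### A. A Linear Code

Let $d=1$ and $l\ge1$, and suppose that the $S_i$ are i.i.d. with mean zero and variance $Q<\infty$. They need not be Gaussian. Fix $a>1$ and put $k=1-a^{-2}$. Given a message point $\theta\in[-\frac12,\frac12]$, the encoder sets $V_1=\theta$ and
$$X_i=V_i-k\sum_{j=0}^{l}a^{-j}S_{i+j},\qquad V_{i+1}=a(V_i-kY_i),\tag{3}$$
where $S_j$ is read as $0$ for $j>n$. The decoder forms $\hat\theta=k\sum_{i=1}^na^{1-i}Y_i$.

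**Lemma 1.** *Let $x=QA^{-l}/(P+N)$, and suppose that $x<C$ and $(2l+1)x\le\log2$. Take $a=e^{C-x}$. Then there are $P_0<P$ and $B<\infty$, independent of $n$ and $\theta$, such that*
$$\mathbb EX_i^2\le P_0+Ba^{-2i},\qquad \mathbb E(\theta-\hat\theta)^2\le Ba^{-2n}.\tag{4}$$
*Consequently, the code achieves every rate $R<C-x$.*

*Proof.* Substituting $Y_i=X_i+S_i+Z_i$ into (3), all interference terms but the newest cancel:
$$X_{i+1}=a^{-1}X_i-akZ_i-ka^{-l}S_{i+l+1}.\tag{5}$$
The three terms are independent, and the last two have mean zero. Hence
$$\mathbb EX_{i+1}^2\le a^{-2}\,\mathbb EX_i^2+a^2k^2N+k^2a^{-2l}Q .$$
This gives the first bound in (4), with $P_0=(a^2-1)N+ka^{-2l}Q$. We have $P_0<P$ because
$$P-(a^2-1)N=(P+N)(1-e^{-2x})\ge2(P+N)xe^{-x}\ge(P+N)xe^{2lx}=a^{-2l}Q .$$

Define $X_{n+1}$ by (3) as well. Then $X_{n+1}=V_{n+1}=a^n(\theta-\hat\theta)$, and (5) holds for $i=n$. This gives the second bound in (4), after enlarging $B$.

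With $\lceil e^{nR}\rceil$ equally spaced message points, Chebyshev's inequality bounds the error probability by $O(e^{-2n(C-x-R)})$. For large $n$, the power constraint holds for every message point. ∎

### B. Arbitrary Interference and Proof of Theorem 2

It suffices to treat $d=1$, where $j=l$. For larger $d$, each residue class of times modulo $d$ forms a channel with unit-delay feedback and LA $\lfloor l/d\rfloor$, and we code over these classes separately.

Fix a period $\Lambda>0$. Let $\mathcal I=[-\Lambda/2,\Lambda/2)$, and let $[t]\in\mathcal I$ denote $t$ modulo $\Lambda$. The common randomness supplies i.i.d. dithers $\Omega_i$, uniform on $\mathcal I$. For every interference sequence, the residues
$$\tilde S_i=[S_i+\Omega_i]$$
are i.i.d. uniform on $\mathcal I$, with variance $\Lambda^2/12$.

Using the feedback, the encoder computes
$$\tilde Y_i=Y_i-S_i+\tilde S_i=X_i+\tilde S_i+Z_i,$$
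and it runs the code (3) with $(\tilde S_i,\tilde Y_i)$ in place of $(S_i,Y_i)$. The decoder can compute
$$\bar Y_i=[Y_i+\Omega_i]=[\tilde Y_i],$$
so it lacks only the integers $K_i=(\tilde Y_i-\bar Y_i)/\Lambda$. The following lemma, proved in Appendix A, bounds their entropy.

**Lemma 2.** *Let $\tilde Y=\gamma\tilde S+W$, where $0<\gamma\le1$, $\tilde S$ is uniform on $\mathcal I$, and $W$ is independent of $\tilde S$ with $\mathbb EW^2\le v^2$, $v>0$. Then $K=(\tilde Y-[\tilde Y])/\Lambda$ satisfies*
$$H\big(K\,\big|\,[\tilde Y]\big)\le\frac{2v}{\gamma\Lambda}.$$

Choose $\Lambda=\frac32\sqrt{P+N}\,A^{l/3}$. The parameter of Lemma 1 is then $x=\frac3{16}A^{-l/3}$, and the hypothesis of the theorem gives $(2l+1)x\le0.675<\log2$. If $x\ge C$, the theorem is trivial. Otherwise, fix $0<R<C-x$ and let $\theta$ be uniform on $\lceil e^{nR}\rceil$ equally spaced points.

By (3) and (5), $X_i$ is a linear combination of the independent variables $\theta$, $Z^{i-1}$ and $\tilde S^{i+l}$. The coefficient of $\tilde S_i$ in it is $-ka^{-2\min\{i-1,l\}}$. Therefore
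$$\tilde Y_i=\gamma_i\tilde S_i+W_i,\qquad \gamma_i=1-ka^{-2\min\{i-1,l\}},$$
where $W_i$ is independent of $\tilde S_i$ and $\mathbb EW_i^2\le\mathbb EX_i^2+N$.

We have $\gamma_i\ge a^{-2}$ for all $i$. For $i>l$ we have $\gamma_i\ge\frac34$, since $(1-t)t^l\le\frac14$ on $[0,1]$. By (4), $\mathbb EX_i^2\le P$ for all but a bounded number of indices. Lemma 2 now gives
$$\sum_{i=1}^nH(K_i|\bar Y_i)\le n\,\frac{8\sqrt{P+N}}{3\Lambda}+O(1)=\frac{16}{9}\,nA^{-l/3}+O(1).$$
By Lemma 1 and Fano's inequality, $I(\theta;\tilde Y^n)\ge nR-o(n)$. Hence
$$I(\theta;\bar Y^n)\ge I(\theta;\tilde Y^n)-\sum_{i=1}^nH(K_i|\bar Y_i)\ge n\Big(R-\frac{16}9A^{-l/3}\Big)-o(n).$$

Fix a large $n$ and repeat this block with fresh dithers. The blocks form a memoryless channel from $\theta$ to $\bar Y^n$, whose law does not depend on the interference. Its input alphabet is finite, and each input letter meets the power constraint. An outer code therefore achieves any rate below $I(\theta;\bar Y^n)/n$. Letting $n\to\infty$ and $R\uparrow C-x$ yields
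$$\Delta_{l,1}(\infty)\le\Big(\frac3{16}+\frac{16}9\Big)A^{-l/3}\le2A^{-l/3}.$$

Finally, the maximum of $(2j+1)2^{-j/3}$ over integers $j\ge1$ is attained at $j=4$ and is less than $3.6$. Thus the hypothesis holds for all $j\ge1$ when $A\ge2$. ∎

### C. Theorem 1: Proof of the Upper Bound

By Theorem 2 and (1), $\Delta_{1,1}(Q)\le2(N/P)^{1/3}$. If $QN/P^2\le\frac13\log2$, then Lemma 1 applies with $x=QN/(P+N)^2$, and it also gives $\Delta_{1,1}(Q)\le QN/P^2$. Otherwise, $\Delta_{1,1}(Q)\le2\le9QN/P^2$. ∎

## V. Proof of the Converse

By (1), it suffices to prove the lower bounds for Gaussian interference, since the arbitrary case follows by letting $Q\to\infty$. We append the common randomness to $M$. By Fano's inequality, it is then enough to bound $I(M;Y^n)$.

### A. The Loss in One Channel Use

Let $P^*_{SY}$ be the law of $(S,S+W)$, where $S\sim\mathcal N(0,Q)$ and $W\sim\mathcal N(0,P+N)$ are independent. Under $P^*$, the law of $S$ given $Y=y$ is
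$$\kappa(\cdot|y)=\mathcal N(\beta y,\tau),\qquad\beta=\frac Q{P+Q+N},\qquad\tau=\beta(P+N).$$
For jointly distributed $(S,U,Y)$, define the *defect*
$$\epsilon(S|U,Y)=\mathbb E\,D\big(P_{S|U,Y}\,\big\|\,\kappa(\cdot|Y)\big).$$
The argument of $\kappa$ is always the last variable listed. The chain rule for divergence gives
$$\epsilon(S|U,U',Y)=\epsilon(S|U,Y)+I(S;U'|U,Y).\tag{6}$$

**Lemma 3.** *Let $Y=X+S+Z$, where $S\sim\mathcal N(0,Q)$ and $Z\sim\mathcal N(0,N)$ is independent of $(U,S,X)$. If $\mathbb EX^2$ and $I(U;S)$ are finite, then*
$$I(U;Y)-I(U;S)\le C+\frac{\mathbb EX^2-P}{2(P+N)}-\epsilon(S|U,Y).$$

*Proof.* We have
$$\begin{aligned}
I(U;Y)-I(U;S)&=I(U;Y|S)-I(U;S|Y)\\
&\overset{(a)}\le I(X;Y|S)-I(U;S|Y)\\
&=\mathbb E\log\frac{\varphi_N(Z)}{\varphi_{P+N}(X+Z)}-D(P_{SY}\|P^*_{SY})-I(U;S|Y)\\
&\overset{(b)}\le C+\frac{\mathbb EX^2-P}{2(P+N)}-\epsilon(S|Y)-I(U;S|Y),
\end{aligned}$$
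where

- (a) follows from the Markov chain $U-(X,S)-Y$;
- (b) follows by evaluating the expectation and dropping $D(P_Y\|P_Y^*)$ from the divergence.

The lemma now follows from (6). ∎

It is convenient to rescale each interference sample by $1/\sqrt\tau$ and each output by $\beta/\sqrt\tau$. This leaves mutual informations and defects unchanged. In the *rescaled units*, $\kappa(\cdot|y)=\mathcal N(y,1)$, and the noise and interference variances are
$$r=\frac{\beta N}{P+N}\in(0,1),\qquad\sigma^2=\frac1{1-\beta}>1,$$
respectively. We also define $b\in(0,1)$ by
$$b^2=1-r-\sigma^{-2}=\frac{P}{P+N}\cdot\frac{Q}{P+Q+N}.\tag{7}$$

### B. Two Consequences of a Small Defect

This subsection uses the rescaled units. The first lemma says that, when the defect is small, the density of the interference nearly determines the encoder's action. Its proof is given in Appendix B.

**Lemma 4.** *Let $S$ have a positive density $p$, and let $Y=m(S)+\sqrt r\,G$, where $m$ is measurable and $G\sim\mathcal N(0,1)$ is independent of $S$. For $u\in\{-1,1\}$, put*
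$$\rho_u(s)=\log\frac{p(s+u)}{p(s)}-u\,(m(s)-s)+\frac{1-r}2 .\tag{8}$$
*Then, for all $L\ge0$ and $0<\eta\le1$,*
$$\Pr\big\{|\rho_u(S)|\ge\eta,\ u\,(m(S)-S)\ge-L\big\}\le c_1e^L\,\frac{\epsilon(S|Y)}{\eta^2}.$$

The second lemma applies this to the posterior density created by one earlier noisy observation. Call a point $t$ *straight* for a function $f$ if the increments $f(t+1)-f(t)$ and $f(t)-f(t-1)$ have the same sign, and both have magnitude at least $b/2$.

**Lemma 5.** *Let $\Xi,T,G,G'$ be independent, with $T\sim\mathcal N(0,\sigma^2)$ and $G,G'\sim\mathcal N(0,1)$. For measurable maps $f$ and $m$, let*
$$O=f_\Xi(T)+G,\qquad Y'=m(\Xi,O,T)+\sqrt r\,G' .$$
*Then*
$$\Pr\{|T|\le3\sigma,\ T\text{ is not straight for }f_\Xi\}\le c_2\,b^{-4}\,\epsilon(T|\Xi,O,Y').$$

*Proof.* Given $(\Xi,O)$, the variable $T$ has density $p(t)\propto\varphi_{\sigma^2}(t)\,\varphi(O-f_\Xi(t))$. Form $\rho_u=\rho_u(T)$ from this density and the action $m$, and put $a_u=f_\Xi(T+u)-f_\Xi(T)$. Then
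$$\log\frac{p(T+u)}{p(T)}=-\frac{uT}{\sigma^2}-\frac1{2\sigma^2}+a_uG-\frac{a_u^2}2 .\tag{9}$$
The action $m$ cancels from the sum of the two residuals. By (7),
$$\rho_1+\rho_{-1}=\alpha+\gamma G,\qquad\alpha=b^2-\frac{a_1^2+a_{-1}^2}2,\qquad\gamma=a_1+a_{-1}.$$

Suppose that $|\alpha|+|\gamma|\le b^2/4$. The two increments at $T$ are $a_1$ and $-a_{-1}$. They differ by at most $b/4$, and one of them has magnitude at least $\sqrt3\,b/2$. Since $\sqrt3/2-1/4>1/2$, the point $T$ is straight.

Hence $|\alpha|+|\gamma|>b^2/4$ whenever $T$ is not straight. The pair $(\alpha,\gamma)$ is a function of $(\Xi,T)$, which is independent of $G$. By (2), the probability in the lemma is therefore at most $\Pr(\mathcal E)/0.14$, where
$$\mathcal E=\{|T|\le3\sigma,\ |G|\le1,\ |\rho_1+\rho_{-1}|\ge b^2/8\}.$$

On $\mathcal E$, the right side of (9) is at most $3+\frac12$. There are two cases.

- If $|m-T|\le5$, then $|\rho_u|\ge b^2/16$ for at least one $u$.
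- If $|m-T|>5$, take $u$ to be the sign of $m-T$. Then (8) gives $\rho_u\le\frac72-5+\frac12=-1$.

In either case, some $u$ satisfies $|\rho_u|\ge b^2/16$ and $u(m-T)\ge-5$. Apply Lemma 4 conditionally on $(\Xi,O)$, with $L=5$ and $\eta=b^2/16$. Summing over $u$ and averaging over $(\Xi,O)$ proves the lemma. ∎

### C. Theorem 1: Proof of the Lower Bound

Fix a code with $l=d=1$. The proof has four steps.

*Step 1: Reduction to the current window.* As in [5], we may assume that
$$X_i\ \text{is a function of}\ (M,Y^{i-1},S_i,S_{i+1}).\tag{10}$$
To see this, replace the encoder by one that draws $X_i$ from its original conditional law given $(M,Y^{i-1},S_i,S_{i+1})$. Under both encoders, $(Z_i,S_{i+2})$ is independent of $(M,Y^{i-1},S^{i+1},X_i)$. By induction, the law of $(M,Y^i,S_i,S_{i+1},X_i)$ is unchanged for every $i$. In particular, the power and $I(M;Y^n)$ are unchanged.

Now realize the random draws as functions of independent uniform seeds, and append the seeds to $M$. This gives (10), and it can only increase $I(M;Y^n)$.

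*Step 2: The rate loss is at least the average defect.* Let
$$U_i=(M,Y^{i-1},S_{i+1}),\qquad\epsilon_i=\epsilon(S_i|U_i,Y_i),\qquad J_i=I(S_i;M,Y^{i-1}).$$
Since $S_{i+1}$ is independent of $(M,Y^{i-1},S_i)$, we have $I(U_i;S_i)=J_i$ and
$$I(U_i;Y_i)=I(M,Y^{i-1};Y_i)+J_{i+1}\ge I(M;Y_i|Y^{i-1})+J_{i+1}.$$
All these quantities are finite because the power is finite. Also $J_1=0$. Summing over $i$ and applying Lemma 3,
$$I(M;Y^n)\le\sum_{i=1}^n\big[I(U_i;Y_i)-I(U_i;S_i)\big]\le nC-\sum_{i=1}^n\epsilon_i .\tag{11}$$

*Step 3: Two constraints on one encoding map.* Fix $i<n$ and pass to the rescaled units. Write $F=(M,Y^{i-1})$, $S=S_i$ and $T=S_{i+1}$. By (10),
$$Y_i=m(F,S,T)+\sqrt r\,G$$
for a measurable $m$ and an independent $G\sim\mathcal N(0,1)$. The variable $T$ is independent of $(F,S)$. Given $F$, the variable $S$ has a positive density $p_F$, because its prior and the noise have positive densities.

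The first constraint comes from time $i$. For $u\in\{-1,1\}$, define
$$\hat m_u(F,s)=s+u\Big(\log\frac{p_F(s+u)}{p_F(s)}+\frac{1-r}2\Big).$$
Neither of these two values depends on $T$. Given $0<\eta\le1$, call $t$ *anchored* if $|m(F,S,t)-\hat m_u(F,S)|<\eta$ for some $u$.

Conditionally on $(F,T)$, the residual in (8) satisfies $|\rho_u|=|m-\hat m_u|$, and at least one $u$ has $u(m-S)\ge0$. Thus Lemma 4 with $L=0$ gives
$$\Pr\{T\text{ is not anchored}\}\le2c_1\,\epsilon_i/\eta^2 .\tag{12}$$

The second constraint comes from time $i+1$. We first add $S$ to the conditioning in $\epsilon_{i+1}$:
$$\begin{aligned}
\epsilon(T|F,S,S_{i+2},Y_i,Y_{i+1})&\overset{(a)}=\epsilon_{i+1}+I(S;T|F,Y_i,S_{i+2},Y_{i+1})\\
&\le\epsilon_{i+1}+I(S;T,S_{i+2},Y_{i+1}|F,Y_i)\\
&\overset{(b)}=\epsilon_{i+1}+I(S;T|F,Y_i)\\
&\overset{(c)}\le\epsilon_{i+1}+\epsilon_i,
\end{aligned}$$
where

- (a) and (c) follow from (6);
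- (b) holds because, by (10), $(S_{i+2},Y_{i+1})$ is conditionally independent of $S$ given $(F,Y_i,T)$.

Apply Lemma 5 with
$$\Xi=(F,S,S_{i+2}),\qquad O=Y_i/\sqrt r,\qquad Y'=Y_{i+1},\qquad f_\Xi(t)=m(F,S,t)/\sqrt r .$$
This gives
$$\Pr\{|T|\le3\sigma,\ T\text{ is not straight}\}\le c_2\,b^{-4}(\epsilon_i+\epsilon_{i+1}).\tag{13}$$

*Step 4: The constraints conflict over a long stretch.* Let
$$w=\big\lfloor\min\{\sigma,r^{-1/3}\}\big\rfloor\ge1,\qquad\eta=\tfrac14\,b\,w\sqrt r\le1 .$$

Suppose that $T,T+1,\dots,T+2w$ are all straight. Then the increments of $f_\Xi$ along this progression have a common sign. The values of $m(F,S,\cdot)$ at $T$, $T+w$ and $T+2w$ therefore differ pairwise by at least $bw\sqrt r/2=2\eta$.

These three points cannot all be anchored. If they were, two of the three values would lie within distance less than $\eta$ of the same $\hat m_u(F,S)$, and would differ by less than $2\eta$. Hence, for every realization, either one of the $2w+1$ points is not straight, or one of the three points is not anchored.

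If $|t|\le\sigma$ and $0\le j\le2w$, then $|t+j|\le3\sigma$ and $\varphi_{\sigma^2}(t)\le e^{9/2}\varphi_{\sigma^2}(t+j)$. Since $T$ is independent of $(F,S)$, every measurable set $\mathcal B$ satisfies
$$\Pr\{|T|\le\sigma,\ (F,S,T+j)\in\mathcal B\}\le e^{9/2}\Pr\{|T|\le3\sigma,\ (F,S,T)\in\mathcal B\}.$$
A union bound using (12) and (13) now gives
$$\frac12\le\Pr\{|T|\le\sigma\}\le e^{9/2}\Big(\frac{(2w+1)c_2}{b^4}+\frac{96\,c_1}{b^2w^2r}\Big)(\epsilon_i+\epsilon_{i+1}).$$
Therefore,
$$\epsilon_i+\epsilon_{i+1}\ge c\,b^4\min\Big\{\frac1w,\ rw^2\Big\}\ge\frac c4\,b^4\min\{r\sigma^2,\ r^{1/3}\}.\tag{14}$$

For $N\le P\le Q$ we have $\beta\ge\frac13$, so
$$b^2\ge\frac16,\qquad r\ge\frac N{6P},\qquad r\sigma^2=\frac{QN}{(P+N)^2}\ge\frac{QN}{4P^2}.$$
Summing (14) over $\lfloor n/2\rfloor$ disjoint pairs of times and substituting in (11) completes the proof. ∎

### D. Proof of Theorem 3

Earlier feedback can only help, so we may take $d=l+1$. By padding with zero inputs, we may assume that $d$ divides $n$. Let $\mathbf S'$ be the collection of all $S_j$ with $d\nmid j$. For $t\in\{d,2d,\dots,n\}$, let $\mathbf Y'_t=(Y_{t-d+1},\dots,Y_{t-1})$. Since $M$ is independent of $\mathbf S'$,
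$$I(M;Y^n)\le I(M;Y^n|\mathbf S')=\sum_t\Big[I(M;Y_t|Y^{t-d},\mathbf S')+I(M;\mathbf Y'_t|Y^{t-d},Y_t,\mathbf S')\Big].\tag{15}$$

For the first term, let $U=(M,Y^{t-d},(S_j)_{j\ne t})$. The outputs $Y^{t-d}$ depend on the interference only through $S^{t-1}$, so $U$ is independent of $S_t$. Moreover, $X_t$ is a function of $(U,S_t)$.

After rescaling, apply Lemma 5 with $\Xi=U$, $T=S_t$, $Y'=Y_t$ and $f\equiv0$. The observation $O$ is then pure independent noise, and no point is straight. Hence $\epsilon(S_t|U,Y_t)\ge b^4/(2c_2)$. By Lemma 3,
$$I(M;Y_t|Y^{t-d},\mathbf S')\le I(U;Y_t)\le C+\frac{\mathbb EX_t^2-P}{2(P+N)}-\frac{b^4}{2c_2}.$$

For the second term, the inputs $X_{t-d+1},\dots,X_t$ are all determined by $M$, the interference and $Y^{t-d}$. The noises $Z_{t-d+1},\dots,Z_{t-1}$ are therefore independent of these variables and $Y_t$ jointly. Since conditioning reduces differential entropy,
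$$\begin{aligned}
I(M;\mathbf Y'_t|Y^{t-d},Y_t,\mathbf S')&\le\sum_{j=t-d+1}^{t-1}\big[h(X_j+Z_j)-h(Z_j)\big]\\
&\le\sum_{j=t-d+1}^{t-1}\Big[C+\frac{\mathbb EX_j^2-P}{2(P+N)}\Big].
\end{aligned}$$

Substituting both bounds in (15) gives $I(M;Y^n)\le nC-nb^4/(2c_2(l+1))$. The theorem follows from (7). ∎

## VI. Conclusions

With a shared dither, unit-delay feedback and one sample of LA, the Gaussian channel with arbitrary interference attains Costa's capacity in the high-SNR limit. The remaining gap has exact order $\mathrm{SNR}^{-1/3}$. No finite LA removes the loss without feedback, or with feedback whose delay exceeds the LA.

Two questions remain open. First, Theorem 1 gives the order of the gap but not its leading constant. Second, we do not know whether the order $\mathrm{SNR}^{-l/3}$ in Theorem 2 is optimal for $l\ge2$. Our converse uses the fact that, when $l=1$, only one earlier output can carry information about an interference sample. For longer LA, the function $f$ of Lemma 5 becomes a curve in several dimensions, and such a curve can turn without stopping or jumping.

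## Appendix A: Proof of Lemma 2

Let $\delta(t)$ be the distance from $t$ to $\mathcal I$, and let $g(t)=e^{-2\delta(t)/v}$. Write $\bar Y=[\tilde Y]$. Entropy is at most cross-entropy, and we use the conditional probability mass function proportional to $g(\bar Y+j\Lambda)$, $j\in\mathbb Z$. Since $g(\bar Y)=1$ and $\log(1+t)\le t$,
$$H(K|\bar Y)\le\mathbb E\log\frac{\sum_jg(\bar Y+j\Lambda)}{g(\tilde Y)}\le\frac2v\,\mathbb E\,\delta(\tilde Y)+\mathbb E\sum_{j\ne0}g(\bar Y+j\Lambda).$$

Given $W$, the variable $\tilde Y$ is uniform on an interval of length $\gamma\Lambda$ centered at $W$. This interval extends beyond $\mathcal I$ on at most one side, and by at most $|W|$. Hence
$$\mathbb E\,\delta(\tilde Y)\le\frac{\mathbb EW^2}{2\gamma\Lambda}\le\frac{v^2}{2\gamma\Lambda}.$$

The interval has length at most $\Lambda$, so $\bar Y$ has density at most $1/(\gamma\Lambda)$. Therefore,
$$\mathbb E\sum_{j\ne0}g(\bar Y+j\Lambda)\le\frac1{\gamma\Lambda}\int_{\mathbb R\setminus\mathcal I}g(t)\,dt=\frac v{\gamma\Lambda}.$$
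Combining the three bounds proves the lemma. ∎

## Appendix B: Proof of Lemma 4

Let $q$ be the density of $Y$, and write $\epsilon=\epsilon(S|Y)$. Define
$$\phi(s,y)=\sqrt{p(s)\,\varphi_r(y-m(s))},\qquad\tilde\phi(s,y)=\sqrt{q(y)\,\varphi(s-y)},\qquad\xi=\phi-\tilde\phi .$$
Since $\epsilon=D(\phi^2\|\tilde\phi^2)$, we have $\iint\xi^2\le\epsilon$.

Put $\omega(s,y)=\exp\big(\frac14-\frac u2(y-s)\big)$. Then $\omega(s,y)\,\tilde\phi(s+u,y)=\tilde\phi(s,y)$, so
$$\omega(s,y)\,\phi(s+u,y)-\phi(s,y)=\omega(s,y)\,\xi(s+u,y)-\xi(s,y).\tag{16}$$
On the region
$$\mathcal R=\{(s,y):u(m(s)-s)\ge-L,\ |y-m(s)|\le\sqrt r\},$$
we have $\omega^2\le e^{L+3/2}$. The square of the right side of (16) therefore has integral at most $4e^{L+3/2}\epsilon$ over $\mathcal R$.

To evaluate the left side, write $y=m(s)+\sqrt r\,g$. Expanding the Gaussian densities gives
$$\log\frac{\omega(s,y)^2\,\phi(s+u,y)^2}{\phi(s,y)^2}=\alpha(s)+\gamma(s)\,g,$$
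where
$$\gamma(s)=\frac{m(s+u)-m(s)}{\sqrt r}-u\sqrt r,\qquad\alpha(s)=\rho_u(s)-\frac{\gamma(s)^2}2-u\sqrt r\,\gamma(s).$$
Hence
$$\mathbb E\Big[\big(e^{(\alpha(S)+\gamma(S)G)/2}-1\big)^2\,\mathbb 1\{u(m(S)-S)\ge-L,\ |G|\le1\}\Big]\le4e^{L+3/2}\epsilon .\tag{17}$$

If $|\rho_u(s)|\ge\eta$, then $|\alpha(s)|+|\gamma(s)|\ge2\eta/3$. Otherwise we would have $|\gamma|<1$, and thus $|\rho_u|\le|\alpha|+\frac32|\gamma|<\eta$.

For each such $s$, (2) shows that with probability at least $0.14$, both $|G|\le1$ and $|\alpha+\gamma G|\ge\eta/3$. On that event,
$$\big|e^{(\alpha+\gamma G)/2}-1\big|\ge1-e^{-\eta/6}\ge\eta/12 .$$
The left side of (17) is therefore at least $0.14\,(\eta/12)^2$ times the probability in the lemma. ∎
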